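\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mb}{\mathbf}
\newcommand{\ms}{\mathsf}
\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}

\begin{document}

\title{Sharp bounds for recursive robust filtering of sequences with
periodically stationary seasonal increments in known noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimax filtering of a finite linear functional of a sequence whose
multiplicative seasonal increments of integer order are periodically stationary
and have a prescribed power. The spectral density of the noise is a known
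positive rational function times the identity matrix. We assume that the least
favourable spectrum occupies $m\ge1$ proper frequency bands and vanishes to
first order at their edges. The best time-invariant linear filter with $n$
states is shown to exceed the minimax error by a quantity of exact order
$\sqrt n\exp(-2\pi\sqrt{n/m})$. Time-dependent coefficients cannot change the
exponent if the error is bounded at every instant. If the error is averaged over
time, the optimal exponent becomes $\pi\sqrt{6n/m}$, which asymptotically saves
one third of the states. For estimation of a current value in white noise, and
for all but finitely many powers below an explicit threshold, coefficients of a
fixed period $K$ give this whole saving when $K$ and all seasonal lags have a
common divisor greater than one, and none of it otherwise.
\end{abstract}

\section{Introduction}

Time series with several seasonal patterns are commonly described by means of an
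increment operator
\begin{equation}\label{chi}
 \chi(B)=(1-B^{\mu_1s_1})^{d_1}\cdots(1-B^{\mu_rs_r})^{d_r},
\end{equation}
where $B$ is the backward shift. The standard example is the multiplicative
model from the book by Box and Jenkins \cite{BJ}. Periodic changes of the
covariance are described by the periodically correlated sequences of Gladyshev
\cite{Gl}. When the spectral densities are known and rational, the optimal
filter is a recursion with finitely many states, and this accounts for much of
the practical value of such models.

When the densities are uncertain, one minimizes the largest error over an
admissible class; see the survey by Kassam and Poor \cite{KP}. Luz and
Moklyachuk \cite{LM,LM2} developed this method for sequences whose increments
\eqref{chi} are periodically stationary. They describe the minimax filter by
infinite systems of equations or by spectral factorizations. A natural
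improvement of their results would be a recursive form of the filter. We
determine how far one can go in this direction for their class $\mc D_0^2$ of
signals with a given power of increments.

The closest earlier results belong to control theory. Megretski \cite{Me} proved
that the optimal mixed $H_2/H_\infty$ controller is not rational when the
constraint is active. Malik, Kargin, Hajar and Hassibi \cite{Ma} described this
controller by a pointwise maximum depending on finitely many parameters. Kargin,
Hajar, Malik and Hassibi \cite{Ka} proved non-rationality of a distributionally
robust Kalman filter. The last two papers also propose numerical rational
approximations. Khargonekar, Poolla and Tannenbaum \cite{KPT} compared periodic
and time-invariant controllers without a restriction on the order. We know of no
published determination of the exact loss caused by such a restriction in these
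robust problems, or of its dependence on the period of the coefficients.

Another relevant subject is rational approximation of $|x|$. Newman \cite{Ne}
discovered its root-exponential rate, and Vyacheslavov \cite{Vy} found the exact
order $e^{-\pi\sqrt n}$. This suggests a root-exponential loss in our problem,
but does not determine it. The minimax error responds linearly to a perturbation
of the filter on the support of the least favourable spectrum, and quadratically
elsewhere. Moreover, a time-dependent recursion has no rational transfer
function to which those results could be applied.

We consider a finite functional, integer orders $d_j$, and a known noise density
equal to a positive rational function times the identity. We assume that the
least favourable density has $2m>0$ band edges, all of them simple
(Definition~\ref{reg}). Then the least number of states of a linear filter whose
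error is within $\delta$ of the minimax one is asymptotic, as $\delta\to0$, to
\[
 \frac{m}{4\pi^2}\log^2\frac1\delta
 \qquad\text{or}\qquad
 \frac{m}{6\pi^2}\log^2\frac1\delta .
\]
The first value applies to time-invariant filters, and also to arbitrary
time-dependent filters when the error is bounded at every instant. The second
applies to time-dependent filters when the error is averaged over time. A fixed
period $K$ lowers the first constant if and only if two band edges are congruent
modulo $2\pi/K$. Seasonal lags with a common divisor produce such congruences.

The upper bounds use Newman's approximants with the nodes of Ganelius
\cite{Ga,TOS}, and mix different approximants across congruent edges. The lower
bounds rest on an inequality for meromorphic approximation with different
accuracy on the two sides of an edge (Lemma~\ref{key}). We pass to it from
time-dependent filters by a topological lemma of Fisher and Micchelli \cite{FM}.
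For a related use of Blaschke products with Hankel operators, see Baratchart and
Seyfert \cite{BS}.

Section 2 introduces the sequences and the recursive filters. Section 3
describes the minimax filter of unrestricted order. Section 4 contains the main
results and their explicit form for white noise. The proofs of the main theorems
are collected in the Appendix.

\section{Sequences with periodically stationary increments and their recursive
filters}

\subsection{Notations and the filtering problem}

We put $z=e^{-i\lambda}$ and regard functions on the unit circle as functions of
either variable. Unless a differential is written, $\int$ denotes integration
with respect to $d\lambda/2\pi$. The Hardy spaces of the disc are denoted by
$H^1,H^2,H^\infty$, for scalar and vector functions alike. We write $\mc P_+$
for the orthogonal projection onto $H^2$, and $\mc P_-=I-\mc P_+$. The Euclidean
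norm is $|\cdot|$. The standard facts on Hardy spaces used below can be found in
\cite{Gar,Ho}.

Let $\mu_j,s_j,d_j$ in \eqref{chi} be positive integers. The numbers $\mu_js_j$
are called the \emph{seasonal lags}. Let $\xi$ be a real sequence such that
$\chi(B^T)\xi$ has zero mean and is periodically stationary with period $T$. As
in \cite{LM}, we pass to the blocks
\[
 \vec\xi(t)=(\xi(tT),\ldots,\xi(tT+T-1))^\top
\]
and measure time in blocks. The sequence $\chi(B)\vec\xi$ is stationary. Denote
its spectral density matrix by $F$; in the notation of \cite{LM},
$F=|\chi|^2|\beta^{(d)}|^{-2}f$. The class $\mc D=\mc D_0^2$ consists of all
such densities with $\int\Tr F=P$, where $P>0$ is given.

We observe $\vec\zeta=\vec\xi+\vec\eta$. The noise $\vec\eta$ is stationary, has
zero mean and is uncorrelated with $\vec\xi$. Throughout the paper its density
is $gI_T$, where $g$ is a known, finite and strictly positive rational function
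of $\cos\lambda$.

\textbf{Filtering problem.} Let $A(z)=\sum_{k=0}^N\vec a(k)z^k$ be a nonzero
real vector polynomial. The functional $A(B)^\top\vec\xi(t)$ is to be estimated
from the observations up to time $t$. Following \cite[Section 3]{LM}, we use the
estimates
\begin{equation}\label{est}
 A(B)^\top\vec\zeta(t)-h(B)^\top\chi(B)\vec\zeta(t),
 \qquad h(z)=\sum_{k\ge0}h(k)z^k,\quad h(k)\in\mathbb R^T .
\end{equation}
The mean square error and its largest value on $\mc D$ are
\begin{align*}
 \Delta(h;F)&=\int h^\top F\ov h+\int g|A-\chi h|^2,\\
 R(h)&=\sup_{F\in\mc D}\Delta(h;F)=P\|h\|_\infty^2+\int g|A-\chi h|^2 .
\end{align*}
The minimax error is $\Delta^0=\inf_{h\in H^\infty}R(h)$.

\subsection{Recursive filters}

\begin{dfn}
A recursive filter of order $n$ is a linear system
\[
 \ms x(t+1)=\ms S_t\ms x(t)+\ms G_t\,\chi(B)\vec\zeta(t),
 \qquad \ms x(t)\in\mathbb R^n,\quad t\in\mathbb Z,
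\]
with the scalar output $\ms C_t\ms x(t)+\ms D_t\,\chi(B)\vec\zeta(t)$. Its
estimate at time $t$ is defined to be \eqref{est} with $h=h_t$, where
\begin{equation}\label{weights}
 h_t(0)^\top=\ms D_t,\qquad
 h_t(k)^\top=\ms C_t\ms S_{t-1}\cdots\ms S_{t-k+1}\ms G_{t-k},\quad k\ge1 .
\end{equation}
The only requirement on the real matrices $\ms S_t,\ms G_t,\ms C_t,\ms D_t$ is
that $h_t\in H^\infty$ for every $t$. The filter is $K$-periodic if these
matrices have period $K$, and time-invariant if it is $1$-periodic.
\end{dfn}

We do not count the fixed number of registers needed to form
$\chi(B)\vec\zeta$ and $A(B)^\top\vec\zeta$. Counting them would change only the
unspecified constants in our results.

The loss of a filter can be measured at the worst instant or on average:
\[
 \mc L^{\max}=\sup_tR(h_t)-\Delta^0,\qquad
 \mc L^{\rm av}=\sup_{F\in\mc D}\limsup_{k\to\infty}
 \frac1k\sum_{t=1}^k\Delta(h_t;F)-\Delta^0 .
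\]
Let $\mc E_n^{\max}$ and $\mc E_n^{\rm av}$ be their infima over all recursive
filters of order $n$. Let $\mc E_n(K)$ be the infimum of $\mc L^{\rm av}$ over
$K$-periodic filters of order $n$. For time-invariant filters the two losses
coincide.

\section{Minimax (robust) filtering without restrictions on the order}

The following description is preparatory. Pointwise maxima of this kind are
familiar in robust filtering \cite{KP}, and the same mechanism of finite
parametrization appears in \cite{Ma}. We include a proof, which does not need
the minimality condition of \cite{LM}.

\begin{lem}\label{saddle}
The functional $R$ has a unique minimizer $h^0$, and $\alpha=\|h^0\|_\infty>0$.
There is a real rational vector function $q\in H^\infty$ with the following
properties. Put
\[
 u=|q|^2/\alpha^2,\qquad v=g|\chi|^2,\qquad p=\max(u,v),\qquad\phi=p-v,
\]
and let $\psi$ be the outer function with $|\psi|^2=p$, $\psi(0)>0$. Then
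$h^0=q/\psi$, $\int\phi=P$, and for every $h\in H^\infty$
\begin{equation}\label{pyth}
 \int\phi|h|^2+\int g|A-\chi h|^2=\Delta^0+\int p|h-h^0|^2 .
\end{equation}
\end{lem}

\begin{proof}
Allow complex coefficients for the moment. A minimizer exists by weak-star
compactness and is unique by strict convexity. By uniqueness its coefficients
are real. If $h^0=0$, then $\int g\chi h^\top\ov A=0$ for all polynomials $h$.
Since $\chi$ is outer, this gives $\int g|A|^2=0$. Hence $\alpha>0$.

For a positive measure $\sigma$ put
$L(h,\sigma)=\int|h|^2d\sigma+\int g|A-\chi h|^2$. This is convex in the
polynomial $h$. It is affine and continuous on the weak-star compact set of
measures of mass $P$. The minimax theorem gives such a measure with
$L(h,\sigma)\ge\Delta^0$ for all polynomials $h$. After symmetrization we may
assume that $\sigma$ is even.

Let $\phi$ be the density and $\sigma_s$ the singular part of $\sigma$. Define
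$p=\phi+v$, and let $\psi$ be its outer factor. By the Szeg\H{o}--Kolmogorov
theorem, the closure of the polynomials in $L^2(d\sigma+v\,d\lambda/2\pi)$ is
$\psi^{-1}H^2\oplus L^2(\sigma_s)$. Thus $L(h,\phi)\ge\Delta^0$ on
$\psi^{-1}H^2$, while $L(h^0,\phi)\le R(h^0)=\Delta^0$. It follows that $h^0$
minimizes $L(\cdot,\phi)$, that $\int\phi=P$, and that $|h^0|=\alpha$ almost
everywhere on $\{\phi>0\}$. The projection theorem gives \eqref{pyth} and
\begin{equation}\label{q}
 q:=\psi h^0=\mc P_+\big(\ov{(\chi/\psi)}\,\mc P_+(gA)\big).
\end{equation}
Here $\chi/\psi\in H^\infty$. Therefore $q$ belongs to the span of the backward
shifts of the rational function $\mc P_+(gA)$, which is a finite-dimensional
space of rational functions. Finally, $u=p|h^0|^2/\alpha^2\le p$ with equality
where $\phi>0$, and $p=v$ elsewhere. So $p=\max(u,v)$.
\end{proof}

Define
\[
 w^0=|h^0|^2=\alpha^2u/p,\qquad y_h=(h-h^0)^\top\ov{h^0},\qquad
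 F^0=\alpha^{-2}\phi\,\ov{h^0}(h^0)^\top\in\mc D .
\]
Where $\phi>0$ we have
$|h|^2-\alpha^{-2}|h^\top\ov{h^0}|^2=|h-h^0|^2-\alpha^{-2}|y_h|^2$. Hence
\eqref{pyth} implies
\begin{equation}\label{lf}
 \Delta(h;F^0)-\Delta^0=\int v|h-h^0|^2+\alpha^{-2}\int\phi|y_h|^2
 \ge\alpha^{-2}\int p|y_h|^2 .
\end{equation}
Thus $F^0$ is least favourable, and both losses are nonnegative.

\begin{dfn}\label{reg}
The filtering problem is regular if $\tau=u-v$ has zeros on the unit circle and
all of them are simple. These zeros are the edges, and $2m$ denotes their
number. The $m$ arcs which form the set $E=\{\tau>0\}$ are the bands.
\end{dfn}

Since $\tau$ is even, the edges of a regular problem come in pairs $\pm\nu$ with
$\nu\ne0,\pi$. Also $\min p>0$, because a common zero of the nonnegative
functions $u$ and $v$ would be a multiple zero of $\tau$. In the excluded case
where $\tau\ge0$ everywhere, $h^0$ is rational and a finite order causes no
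loss.

\section{Minimax (robust) filtering by recursive filters}

Below, $c$ and $C$ are positive constants which may depend on $\chi,A,g,P$ and
on a fixed period $K$, but not on $n$. The sign $\asymp$ means a two-sided bound
with such constants. Put
\[
 \Gamma_n(j)=\exp\Big(-2\pi\sqrt{\frac{6n}{4m+j}}\,\Big),\qquad0\le j\le2m .
\]
Then $\Gamma_n(2m)=e^{-2\pi\sqrt{n/m}}$ and $\Gamma_n(0)=e^{-\pi\sqrt{6n/m}}$.

\subsection{Filters with constant or periodic coefficients}

Divide the edges into congruence classes modulo $2\pi/K$. Call an edge
\emph{isolated} if it is alone in its class, and let $j_K$ be the number of
isolated edges. Two edges have the same \emph{orientation} if both are left ends
or both are right ends of bands. A class of exactly three edges, not all of the
same orientation, is called \emph{exceptional}. Let $j_K'$ be $j_K$ plus the
number of exceptional classes.

\begin{thm}\label{periodic}
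Let the filtering problem be regular and let $K\ge1$ be fixed. For all
sufficiently large $n$,
\[
 c\sqrt n\,\Gamma_n(j_K)\le\mc E_n(K)\le C\sqrt n\,\Gamma_n(j_K').
\]
If there is no exceptional class, then $\mc E_n(K)\asymp\sqrt n\,\Gamma_n(j_K)$.
In particular, for time-invariant filters,
\[
 \mc E_n(1)\asymp\sqrt n\,e^{-2\pi\sqrt{n/m}} .
\]
\end{thm}

The proof is given in the Appendix. Note that $j_K'<2m$ as soon as some class
has more than one element. Solving the bounds for $n$, we obtain the following
statement.

\begin{cor}
For a regular problem, period $K$ improves the constant in the exponent over
time-invariant filters if and only if two distinct edges are congruent modulo
$2\pi/K$. If there is no exceptional class, the least $n$ with
$\mc E_n(K)\le e^{-L}$ equals
\[
 \frac{4m+j_K}{24\pi^2}(L+\log L)^2+O(L),\qquad L\to\infty .
\]
\end{cor}

\subsection{Filters with arbitrary time-dependent coefficients}

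The next theorem assumes neither periodicity nor boundedness of the
coefficients. It is also proved in the Appendix.

\begin{thm}\label{varying}
Let the filtering problem be regular. For all sufficiently large $n$,
\begin{align*}
 c\,n^{-1}e^{-2\pi\sqrt{n/m}}&\le\mc E_n^{\max}
   \le C\sqrt n\,e^{-2\pi\sqrt{n/m}},\\
 c\,n^{-1}e^{-\pi\sqrt{6n/m}}&\le\mc E_n^{\rm av}
   \le C\sqrt n\,e^{-\pi\sqrt{6n/m}} .
\end{align*}
The first upper bound is achieved by time-invariant filters, and the second by
periodic filters whose period depends on $n$.
\end{thm}

\subsection{Filtering of a current value in white noise}

Let $g$ be constant and let $A$ be a constant unit vector. For example, the
target may be one coordinate of $\vec\xi(t)$. By \eqref{q}, $q=gA/\psi(0)$. Thus
$u$ is a constant, determined by
\begin{equation}\label{water}
 \int\max(u-g|\chi|^2,0)=P .
\end{equation}
Put $P^*=g(\|\chi\|_\infty^2-\|\chi\|_2^2)$.

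\begin{thm}\label{white}
Let $g$ and $A$ be as above and fix $K\ge1$. For all but finitely many
$P\in(0,P^*)$ the problem is regular, and
\[
 \mc E_n(K)\asymp
 \begin{cases}
 \sqrt n\,e^{-2\pi\sqrt{n/m}},&\gcd(K,\mu_1s_1,\ldots,\mu_rs_r)=1,\\[2pt]
 \sqrt n\,e^{-\pi\sqrt{6n/m}},&\gcd(K,\mu_1s_1,\ldots,\mu_rs_r)>1 .
 \end{cases}
\]
Here $m$ is the number of local maxima of $g|\chi|^2$ which exceed $u$. For
small $P$ it is the number of distinct zeros of $\chi$.
\end{thm}

\begin{proof}
By \eqref{water}, $u$ increases strictly from $0$ to $g\|\chi\|_\infty^2$ as $P$
runs over $(0,P^*)$. Between consecutive zeros of $\chi$ the function
$\log|\chi|$ is strictly concave, so $g|\chi|^2$ has exactly one critical point
there. This proves the assertions on regularity and on $m$.

Suppose the greatest common divisor is $s>1$. The rotation by $2\pi/s$ preserves
$\tau$. Every class is therefore a union of orbits, each consisting of $s$ edges
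of one orientation. Hence $j_K=j_K'=0$.

Suppose it is $1$, and let $0<l<K$. Some lag $k=\mu_js_j$ satisfies $K\nmid lk$.
The $k$th Fourier coefficient of $\log|\chi|$ is strictly negative, as the
series for $\log(1-z)$ shows. So the rotation by $2\pi l/K$ does not preserve
$|\chi|^2$, and this trigonometric polynomial agrees with its rotation at only
finitely many points. After finitely many levels $u$ are excluded, all edges are
isolated and $j_K=j_K'=2m$. It remains to apply Theorem~\ref{periodic}.
\end{proof}

\begin{exa}
Consider the setting of Theorem~\ref{white} with small $P$ and tolerance
$e^{-L}$. For $\chi=(1-B)(1-B^{12})$ we have $m=12$. A time-invariant filter
needs $(3+o(1))L^2/\pi^2$ states, and for $P$ outside a countable set no fixed
period lowers this constant. For hourly data with $\chi=(1-B^{24})(1-B^{168})$
we have $m=168$. A time-invariant filter needs $(42+o(1))L^2/\pi^2$ states. For
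the averaged error, period two reduces this to $(28+o(1))L^2/\pi^2$, and by
Theorem~\ref{varying} no other dependence on time gives a smaller constant.
\end{exa}

\begin{rem}
We do not determine the exponent of $\mc E_n(K)$ in the presence of exceptional
classes, nor the powers of $n$ in Theorem~\ref{varying}. Multiple zeros of
$\tau$, fractional orders, uncertain or general matrix noise densities, and
nonlinear recursions are not covered.
\end{rem}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lem}{0}

Throughout the Appendix the problem is regular, $\ell$ is a large parameter, and
\[
 \eps=e^{-\ell},\qquad
 \rho(\lambda)=\eps+\operatorname{dist}(\lambda,\text{edges}),\qquad
 b_j=\frac{3(4m+j)}{8\pi^2}.
\]
Constants do not depend on $\ell$. We have $\rho\asymp|\tau|+\eps$,
$\int\rho^{-1}\le C\ell$ and $\Gamma_n(j)=\exp(-3\sqrt{n/b_j})$. Let $E'$ be the
complement of $E$. Let $U$ be the union of disjoint arcs of a small fixed radius
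$\delta_0$ centred at the edges.

Call a smooth function $a$, depending on $\ell$, \emph{tame} if
$\|a^{(k)}\|_\infty\le C(C\ell)^k$ for $0\le k\le\ell$. Its $l$th Fourier
coefficient is at most $C(C\ell/|l|)^{\lfloor\ell\rfloor}$. Hence a partial
Fourier sum $\widetilde a$ of degree $O(\ell)$ satisfies
$\|a-\widetilde a\|_\infty\le\eps^6$.

Tame cut-off functions are given by the classical construction of Ehrenpreis:
convolve an indicator with $\lceil\ell\rceil$ even bumps of width $c/\ell$. By
the Leibniz rule, products of tame functions are tame. So is the product of a
cut-off with a fixed function which is analytic on a fixed compact set
containing its support. We fix an even tame function $\vartheta$,
$0\le\vartheta\le1$, which is supported in $U$ and equals $1$ within distance
$\delta_0/2$ of the edges.

Let $\mc M_k$ be the set of functions $Y$ such that $\Theta Y\in H^1$ for some
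Blaschke product $\Theta$ of degree at most $k$. Blaschke products may include a
unimodular constant. For $\Theta=\sum\Theta_iz^i$ we shall use
\begin{equation}\label{dirichlet}
 \sum|\Theta_i|^2=1,\qquad\sum i|\Theta_i|^2=\deg\Theta .
\end{equation}

\subsection*{Auxiliary lemmas}

Mark $j$ of the edges, and let $U^*$ be the part of $U\cap E$ adjacent to the
marked edges. Put $\gamma=3$ on $U^*$ and $\gamma=3/2$ elsewhere, and define
\[
 \|Z\|_*=\int_U|Z|\,(\rho/\eps)^\gamma\rho^{-2}.
\]

\begin{lem}\label{key}
For every $C_0$ there is $C_1$ with the following property. If $Y\in\mc M_k$,
$\|Y\|_1\le C_0\eps^{-3}$ and $\|Y-w^0\|_*\le C_0\ell$, then
$k\ge b_j\ell^2-C_1\ell$.
\end{lem}

\begin{proof}
The function $w_1=(1-\vartheta)w^0$ is tame. Put
\[
 X=u-\alpha^{-2}v\,(\widetilde\vartheta Y+\widetilde w_1)\in\mc M_{k+C\ell}.
\]
Since $\phi=u-\alpha^{-2}vw^0$, we have
$|X-\phi|\le C\vartheta|Y-w^0|+C\eps^6(1+|Y|)$. Let $\Xi$ be outer with
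$|\Xi|^2=\tau^2+\eps^2$, and set
\[
 a=|X-\phi|/|\Xi|,\qquad\Lambda=\gamma\log(\rho/\eps)\ge0 .
\]
The hypotheses and the bounds $e^\Lambda\rho^{-2}\le C\eps^{-3}$,
$e^\Lambda/\rho\ge1/\eps$ give
\begin{equation}\label{aint}
 \int ae^\Lambda/\rho\le C\ell,\qquad\int a\le C\eps\ell .
\end{equation}

Choose a Blaschke product $\Theta$ of degree at most $k+C\ell$ such that
\[
 G_0=\Theta X/\Xi,\qquad G_1=\Theta(X-\tau)/\Xi
\]
belong to $H^1$. Put $\Phi=G_0-G_1=\Theta\tau/\Xi$. For $G\in H^1$ write
$G_\eps(z)=G((1-\eps)z)$. We estimate $\int(1-|\Phi_\eps|)$ from both sides.

\emph{Upper estimate.} The function $\Theta\tau$ is rational of degree at most
$k+C\ell$. Thus $\Phi=\Theta'\Psi$, where $\Theta'$ is a Blaschke product of at
most that degree and $\Psi$ is outer with $|\Psi|=|\tau/\Xi|\le1$. By
\eqref{dirichlet},
\[
 \int|\Theta'_\eps|\ge\int\Theta'_\eps\ov{\Theta'}
 =\sum(1-\eps)^i|\Theta'_i|^2\ge1-\eps\deg\Theta' .
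\]
Since the zeros of $\tau$ are simple,
\[
 \int(1-|\Psi_\eps|)\le1-|\Psi(0)|\le\frac12\int\log(1+\eps^2/\tau^2)\le C\eps .
\]
Therefore
\begin{equation}\label{upperPhi}
 \int(1-|\Phi_\eps|)\le\eps(k+C\ell).
\end{equation}

\emph{Lower estimate.} Let $\Pi$ be convolution with the Poisson kernel of
radius $1-\eps$. At angular distance $x$ this kernel lies between
$\eps(2-\eps)/(\eps+x)^2$ and $C\eps/(\eps+x)^2$. Integration gives
\begin{equation}\label{harm}
 \frac{\eps}{\pi\rho}-C\eps\le\Pi1_{E'}\le\frac{C\eps}{\rho}
 \quad\text{on }E .
\end{equation}
For $\lambda\in E'$ and $\lambda'\in E$ we have
$\Lambda(\lambda')\le3\log(1+|\lambda-\lambda'|/\eps)$. Hence the function
$V=\Pi(\Lambda1_E)$ satisfies
\begin{equation}\label{quad}
 V\le C\int_{\rho/\eps}^\infty\frac{\log x}{x^2}\,dx\le C(\eps/\rho)^{3/4}
 \ \text{ on }E',\qquad\int_{E'}V^2\le C\eps .
\end{equation}

On $E$ we have $|G_1|=a$ and $|G_0|\le1+a$. On $E'$ the same holds with $G_0$
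and $G_1$ interchanged. Subharmonicity and Jensen's inequality give
\begin{align*}
 |(G_1)_\eps|&\le e^{\Pi\log|G_1|}\le e^{-V}\,\Pi\big(|G_1|e^{\Lambda1_E}\big)
 \le e^{-V}+\Pi a+\Pi(ae^\Lambda1_E),\\
 |(G_0)_\eps|&\le\Pi a+\Pi1_E .
\end{align*}
Consequently,
\[
 1-|\Phi_\eps|\ge V-\tfrac12V^2-2\Pi a-\Pi\big((1+ae^\Lambda)1_E\big).
\]
Integrate over $E'$ and use the symmetry of $\Pi$. By \eqref{aint},
\eqref{harm}, \eqref{quad} and $\Lambda\le C\ell$, we get
\[
 \int_{E'}(1-|\Phi_\eps|)\ge\frac\eps\pi\int_E\frac\Lambda\rho-C\eps\ell .
\]
The same argument applies with $E,E'$ interchanged and $G_0,G_1$ interchanged.

Each side of an edge contributes $\gamma\ell^2/(4\pi)+O(\ell)$ to
$\int\Lambda/\rho$. The sum of the values of $\gamma$ over the $4m$ sides is
$\frac32(4m+j)$. Adding the two inequalities, we obtain
$\int(1-|\Phi_\eps|)\ge\eps(b_j\ell^2-C\ell)$. Comparison with \eqref{upperPhi}
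proves the lemma.
\end{proof}

\begin{lem}[Fisher and Micchelli \cite{FM}]\label{borsuk}
Any $n$ continuous linear functionals on $H^2$ vanish simultaneously at some
Blaschke product of degree at most $n$.
\end{lem}

\begin{proof}
Take a unit vector in $\mathbb C^{n+1}$. By the Carath\'eodory--Fej\'er theorem
there is a unique function of least $H^\infty$ norm whose first $n+1$ Taylor
coefficients form this vector. It is a positive multiple of a Blaschke product
$\Theta$ of degree at most $n$. The least norm is a norm on $\mathbb C^{n+1}$,
hence continuous. By uniqueness and weak compactness, $\Theta$ is an odd and
weakly continuous function of the vector. The functionals now give an odd
continuous map $S^{2n+1}\to\mathbb R^{2n}$, which has a zero by the Borsuk--Ulam
theorem.
\end{proof}

\begin{lem}\label{newman}
Let $k\in\{1,2,3\}$. Put $s=9/4$ if $k=1$ and $s=3/2$ otherwise. There are real
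rational functions $S_1,\ldots,S_k$ of degree at most $s\ell^2/\pi^2+C\ell$ such
that $|S_l(x)|\le C(1+x^2)/\eps$ on $\mathbb R$ and
\begin{align*}
 \big|S_l(x)-|x|\big|&\le C\eps^{3/2}(|x|+\eps)^{-1/2},&&-1\le x\le1,\\
 \Big|\frac1k\sum_lS_l(x)-x\Big|&\le C\eps^3(x+\eps)^{-2},&&0\le x\le1 .
\end{align*}
For $k=2$ both functions are even.
\end{lem}

\begin{proof}
We use the following theorem of Ganelius \cite{Ga}, in the form proved in
\cite[Theorem 4.2]{TOS}. For every $s>0$ and all large $M$ there are nodes
$a_1,\ldots,a_M\in(0,1)$ with
\[
 \max_{0\le x\le1}x^s\prod_i\Big|\frac{a_i-x}{a_i+x}\Big|
 \le C_se^{-\pi\sqrt{sM}} .
\]
Take $M=\lceil s\ell^2/\pi^2\rceil$, so that the right side is at most
$C\eps^s$. Replace the nodes smaller than $\eps$ by $\eps$; this does not
increase the product for $x\ge\eps$. Add $J$ or $J+1$ further nodes at $\eps$ so
that their total number is even. The constant $J\ge1$ is chosen below. The
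product $W(x)=\prod(a_i-x)/(a_i+x)$ satisfies $W(-x)=1/W(x)$, is nonnegative on
$[0,\eps]\cup[1,\infty)$, and obeys
\[
 |W(x)|\le C\Big(\frac\eps{x+\eps}\Big)^s\Big|\frac{x-\eps}{x+\eps}\Big|^J,
 \qquad0\le x\le1,
\]
with $C$ independent of $J$.

We take the functions $S=x(1-\kappa W)/(1+\kappa W)$. For $k=2$ we use
$\kappa=1,-1$, and for $k=3$ we use $\kappa=2,-1,-1$. For $k=1$ we use the
positive even function
\[
 \kappa(x)=\sum_{0\le i\le\ell}e^{-3i/4}\frac{\eps^2e^{2i}}{x^2+\eps^2e^{2i}} .
\]
It has degree $O(\ell)$. Splitting the sum where $\eps e^i$ passes $x+\eps$
shows that $\kappa\asymp(\eps/(x+\eps))^{3/4}$ on $[0,1]$. In all cases, for
$x>0$,
\begin{equation}\label{Serr}
 S(\pm x)-x=-\frac{2xZ}{1+Z},\qquad Z=\kappa(x)^{\pm1}W(x).
\end{equation}
In particular, $S$ is even for $\kappa=\pm1$. On $[0,1]$ we have
\[
 |Z|\le C\Big(\frac\eps{x+\eps}\Big)^{3/2}\Big|\frac{x-\eps}{x+\eps}\Big|^J .
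\]
Fix $J$ so large that $|Z|\le1/2$ on $[\eps,1]$.

If $\kappa>0$, then $Z\ge0$ for the remaining $x>0$. If $\kappa=-1$, then
$|Z|\le|x-\eps|/(x+\eps)$, so that $1+Z\ge2x/(x+\eps)$ on $[0,\eps]$ and
$1+Z\ge\eps/x$ on $[1,\infty)$. Thus always $0<x/(1+Z)\le C(x+\eps)$ on $(0,1]$,
and the first two bounds follow from \eqref{Serr}.

For $k=1$ the third bound holds because
$|\kappa W|\le C(\eps/(x+\eps))^3$. For $k=2,3$ write
$Z/(1+Z)=Z-Z^2/(1+Z)$. The linear terms cancel in the average, since the values
of $\kappa$ sum to zero, and the quadratic terms obey the required bound.
\end{proof}

\subsection*{Proof of the lower bounds in Theorems \ref{periodic} and
\ref{varying}}

\emph{Step 1: a function attached to an estimate.}
The function $u$ is positive near $\ov E$. Multiplying $1/u$ by a tame cut-off
and truncating, we get a bounded trigonometric polynomial $\omega$ of degree
$O(\ell)$ with $|\omega-1/u|\le\eps^6$ on $E$. For $h\in H^\infty$ put
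\begin{equation}\label{Yh}
 Y_h=\ov h^{\,\top}h^0+\omega\psi\,(h-h^0)^\top\ov q
 =w^0+\ov{y_h}+\omega p\,y_h .
\end{equation}
This expression is real-affine in $h$. By \eqref{lf},
\begin{equation}\label{YL2}
 \|Y_h-w^0\|_2^2\le C\|y_h\|_2^2\le C\big(\Delta(h;F^0)-\Delta^0\big).
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
 \int|Z|(\rho/\eps)^{3/2}\rho^{-2}\le C\sqrt\ell\,\eps^{-3/2}\|Z\|_2 .
\end{equation}
On $E$ either $\rho\le2\eps$ or $\rho\le C\phi$. Hence, for any marking,
\begin{equation}\label{star}
 \|Z\|_*\le C\sqrt\ell\,\eps^{-3/2}\|Z\|_2+C\eps^{-3}\int\phi|Z| .
\end{equation}

Suppose that $R(h)\le\Delta^0+\delta$ with $\delta\le1$, and put
$c_h=\|h\|_\infty^2-\alpha^2$. By \eqref{pyth},
\[
 R(h)-\Delta^0=\int\phi\,(\|h\|_\infty^2-|h|^2)+\int p|h-h^0|^2 .
\]
On $E$ we have
$c_h-2\operatorname{Re}y_h=\|h\|_\infty^2-|h|^2+|h-h^0|^2\ge0$. It follows that
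$\int\phi|c_h-2\operatorname{Re}y_h|\le\delta$, and then $|c_h|\le C\sqrt\delta$
by \eqref{YL2}. Since $\omega p=1+O(\eps^6)$ on $E$, inequality \eqref{star}
yields
\begin{equation}\label{good}
 \|Y_h-c_h-w^0\|_*\le C\big(\sqrt{\ell\delta/\eps^3}+\delta/\eps^3\big).
\end{equation}

\emph{Step 2: the finite state.}
Consider a filter of order $n$ and fix $t$. Define the row vectors
$o_i=\ms C_{t+i}\ms S_{t+i-1}\cdots\ms S_t$, $i\ge0$. By \eqref{weights},
\[
 h_{t+i}(i+k)^\top=o_i\,\ms S_{t-1}\cdots\ms S_{t-k+1}\ms G_{t-k},\qquad k\ge1 .
\]
Thus, for a polynomial $f=\sum f_iz^i$, the function
\[
 \mc H_tf=\mc P_-\sum_if_iz^i\,\ov{h_{t+i}}
\]
depends linearly on $\sum f_io_i\in\mathbb C^n$ alone. If $\mc H_tf=0$, the
first expression in \eqref{Yh} shows that
\begin{equation}\label{mero}
 \sum_if_iz^i\,Y_{h_{t+i}}\in\mc M_{C\ell},
\end{equation}
because the only poles come from $\omega\ov q$.

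\emph{Step 3: periodic filters.}
Mark the isolated edges, so that $j=j_K$. Take $\delta_0$ so small that no
rotation by $2\pi l/K$, $0<l<K$, moves a point of $U$ into $U^*$. Suppose that a
$K$-periodic filter of order $n$ has $\mc L^{\rm av}\le\delta:=\ell\eps^3$.

By convexity, $h=K^{-1}\sum_{t=1}^Kh_t$ satisfies $R(h)\le\Delta^0+\delta$. With
$\varsigma=\exp(2\pi\sqrt{-1}/K)$ write
\[
 Y_{h_t}=\sum_{l=0}^{K-1}\varsigma^{lt}Y^{(l)} .
\]
Then $Y^{(0)}=Y_h$. By \eqref{YL2}, $\|Y^{(l)}\|_2\le C\sqrt\delta$ for $l\ne0$.

By periodicity, the sums in Step 2 are finite combinations of the rotations
$f(\varsigma^lz)$ with fixed bounded coefficients. So $\mc H_0$ extends to a
bounded operator of rank at most $n$ on $H^2$, and \eqref{mero} holds for every
$f$ in its kernel.

Let $\Omega$ be outer with $|\Omega|=(\rho/\eps)^{\gamma-3/2}$. Then
$\Omega^{\pm1}\in H^\infty$, and $|\Omega|=1$ outside $U^*$. Lemma~\ref{borsuk}
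gives a Blaschke product $\Theta$ of degree at most $n$ such that
$f=\Theta\Omega$ lies in the kernel of $\mc H_0$. Therefore
\[
 Y=\frac1{f(z)}\sum_{l=0}^{K-1}f(\varsigma^lz)\,Y^{(l)}-c_h\in\mc M_{n+C\ell},
 \qquad\|Y\|_1\le C\eps^{-3/2}.
\]
By the choice of $\delta_0$, on $U$ we have
\[
 |Y-w^0|\le|Y_h-c_h-w^0|+|\Omega|^{-1}\sum_{l\ne0}|Y^{(l)}| .
\]
Now \eqref{good} and \eqref{cs} give $\|Y-w^0\|_*\le C\ell$. Lemma~\ref{key}
implies
\begin{equation}\label{count}
 n\ge b_j\ell^2-C\ell .
\end{equation}
This is false for $\ell=\sqrt{n/b_j}+C_2$ with a sufficiently large constant
$C_2$. For that $\ell$ we conclude that
$\mc E_n(K)\ge\ell\eps^3\ge c\sqrt n\,\Gamma_n(j_K)$.

\emph{Step 4: arbitrary filters.}
For $\mc L^{\max}$ mark all edges and put $Z_t=Y_{h_t}-c_{h_t}-w^0$. For
$\mc L^{\rm av}$ mark none and put $Z_t=Y_{h_t}-w^0$. Again take
$\ell=\sqrt{n/b_j}+C_2$, and suppose that the loss is at most $\eps^3/n$. Put
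$I=\lceil\eps^{-7}\rceil$. We claim that for some $t$
\begin{equation}\label{window}
 \sum_{i=0}^I\frac{\|Z_{t+i}\|_*^2+\|Z_{t+i}\|_2^2}{i+1}\le\frac{C\ell^2}n .
\end{equation}
For $\mc L^{\max}$ every numerator is at most $C\ell/n$ by Step 1. For
$\mc L^{\rm av}$, inequalities \eqref{YL2} and \eqref{cs} give the same bound
for the upper limit of the Ces\`aro means of the numerators in $t$. Since
$\sum_{i\le I}(i+1)^{-1}\le C\ell$, the claim follows in both cases.

For this $t$, Lemma~\ref{borsuk} gives $\Theta$ of degree at most $n$ with
$\sum_{i\le I}\Theta_io_i=0$. By \eqref{mero},
\[
 Y=\Theta^{-1}\sum_{i\le I}\Theta_iz^i(w^0+Z_{t+i})\in\mc M_{n+C\ell}.
\]
Moreover,
\[
 |Y-w^0|\le\sum_{i\le I}|\Theta_i||Z_{t+i}|
 +\alpha^2\Big|\sum_{i>I}\Theta_iz^i\Big| .
\]
By \eqref{dirichlet}, the last sum has $L^2$ norm at most
$\sqrt{n/I}\le\eps^3$, so its $*$-norm is bounded. For the first sum use
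$\sum(i+1)|\Theta_i|^2\le n+1$, the Cauchy--Schwarz inequality and
\eqref{window}. We obtain $\|Y-w^0\|_*+\|Y\|_1\le C\ell$.

Lemma~\ref{key} gives \eqref{count} with $C$ independent of $C_2$, which is a
contradiction when $C_2$ is large. Hence the loss exceeds
$\eps^3/n\ge c\,n^{-1}\Gamma_n(j)$, where $j=2m$ for $\mc L^{\max}$ and $j=0$
for $\mc L^{\rm av}$. \hfill$\square$

\subsection*{Proof of the upper bounds in Theorems \ref{periodic} and
\ref{varying}}

\emph{Step 1: blocks of length $K$.}
Grouping a scalar sequence into blocks of length $K$ turns a $K$-periodic
operator into a $K\times K$ matrix function of the block frequency $\theta$. Put
\[
 \mb e(\lambda)=K^{-1/2}(1,e^{i\lambda},\ldots,e^{i(K-1)\lambda})^\top .
\]
The vectors $\mb e(\lambda)$ with $K\lambda\equiv\theta\pmod{2\pi}$ form an
orthonormal basis. A time-invariant operator with frequency response $a$
corresponds to
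\[
 \langle a\rangle(\theta)
 =\sum_{K\lambda\equiv\theta}a(\lambda)\mb e(\lambda)\mb e(\lambda)^* .
\]
If an operator with matrix $\mb M$ maps $e^{i\lambda t}$ to
$M_t(\lambda)e^{i\lambda t}$, then
\begin{equation}\label{rows}
 \frac1K\sum_{t=1}^K|M_t(\lambda)|^2=|\mb M(K\lambda)\mb e(\lambda)|^2 .
\end{equation}

\emph{Step 2: a rational approximation of $\langle p\rangle$.}
Split each class of edges into groups of three kinds: single edges, pairs, and
triples of one orientation. A class of odd size at least five contains such a
triple. We can therefore do this with exactly $j=j_K'$ single edges. A class
which is invariant under $\nu\mapsto-\nu$ is split into pairs $\{\nu,-\nu\}$.
Two classes which are mirror images of each other are split symmetrically.

Consider a group $\nu_1,\ldots,\nu_k$ with $K\nu_i\equiv\theta_0$. Put
$x=\pm\tan((\theta-\theta_0)/2)$, with the sign chosen so that small $x>0$
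corresponds to the band side of $\nu_1$. We assume that $K\delta_0<1$. For
$|\theta-\theta_0|\le K\delta_0$ define
\[
 \lambda_i=\nu_i+\frac{\theta-\theta_0}K,\qquad
 \mb a_i(\theta)=\vartheta(\lambda_i)
 \Big(\frac{(1+x^2)|\tau(\lambda_i)|}{2|x|}\Big)^{1/2}\mb e(\lambda_i),
\]
and let $\mb a_i=0$ elsewhere. These functions are tame, because the zeros of
$\tau$ are simple. Put $\mb b_l=\sum_iu_{il}\mb a_i$, where $(u_{il})$ is a
$k\times k$ unitary matrix with $|u_{il}|^2=1/k$.

The function
$p_0=p-\frac12\vartheta^2|\tau|=\frac12(u+v)+\frac12(1-\vartheta^2)|\tau|$ is
tame, and
\[
 \langle p\rangle=\langle p_0\rangle
 +\sum_{\rm groups}\sum_{l=1}^k\frac{|x|}{1+x^2}\,\mb b_l\mb b_l^* .
\]
With the functions of Lemma~\ref{newman} define
\[
 \mb Q=\langle\widetilde p_0\rangle
 +\sum_{\rm groups}\sum_{l=1}^k\frac{S_l(x)}{1+x^2}\,
 \widetilde{\mb b}_l\widetilde{\mb b}_l^{\,*},
 \qquad\mb D=\mb Q-\langle p\rangle .
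\]

We can arrange that $\mb Q(-\theta)=\ov{\mb Q(\theta)}$. For two mirror groups
use complex conjugate unitary matrices. For a group $\{\nu,-\nu\}$ take
\[
 \mb b_1=(\mb a_1+\mb a_2)/\sqrt2,\qquad
 \mb b_2=\sqrt{-1}\,(\mb a_1-\mb a_2)/\sqrt2 .
\]
Then $\mb b_l(-\theta)=\ov{\mb b_l(\theta)}$, and $S_1,S_2$ are even.

Thus $\mb Q$ is a real rational function of $e^{-i\theta}$ which is Hermitian on
the circle. Each $x$ has degree one in this variable, and the McMillan degree is
subadditive for sums and products. Hence
\begin{equation}\label{degQ}
 \deg\mb Q\le\Big(\frac94j+\frac32(2m-j)\Big)\frac{\ell^2}{\pi^2}+C\ell
 =2b_j\ell^2+C\ell .
\end{equation}

Since $|S_l|/(1+x^2)\le C/\eps$, we have
\[
 \mb D=\sum_{\rm groups}\sum_l\frac{S_l(x)-|x|}{1+x^2}\,\mb b_l\mb b_l^*
 +O(\eps^5).
\]
From now on $\mb e=\mb e(\lambda)$, and matrices are evaluated at
$\theta=K\lambda$. If $\lambda\notin U$, then $\mb e$ is orthogonal to all the
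$\mb a_i$. If $\lambda\in U$ is near $\nu_i$, it is orthogonal to all of them
except $\mb a_i$. In that case $|\mb e^*\mb b_l|^2=|\mb a_i|^2/k$ for every
$\mb b_l$ of the group of $\nu_i$. So $\mb e^*\mb D\mb e$ involves only the
average of the $S_l$. Lemma~\ref{newman} gives
\begin{equation}\label{D}
 |\mb D\mb e|\le C\eps^{3/2}\rho^{-1/2}\ \text{ everywhere},\qquad
 |\mb e^*\mb D\mb e|\le C\eps^3\rho^{-2}\ \text{ on }E .
\end{equation}
The second bound uses the common orientation for triples, and the evenness of
$S_1,S_2$ for pairs. It follows that $\|\mb D\|\le C\eps$ and
$\int\|\mb D\|^2\le C\ell\eps^3$, where $\|\cdot\|$ is the Hilbert--Schmidt
norm. In particular, $cI\le\mb Q\le CI$.

\emph{Step 3: factorization.}
We apply the rational spectral factorization theorem \cite{Yo}. A real rational
matrix which is positive definite on the circle has a real spectral factor of
half its McMillan degree, analytic and invertible in the closed disc. Write
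$\mb Q^{-1}=\mb M^*\mb M$ in this way. Multiplying on the left by an orthogonal
matrix, we make the constant term of $\mb M$ lower triangular with positive
diagonal.

Then $\mb M$ is the matrix of a causal $K$-periodic scalar filter with responses
$M_t$. Its order is at most $\deg\mb M+K$: it suffices to store the state of the
block system and the inputs of the current block.

Put $\mb V=\mb M\langle\psi\rangle$. Then $\mb V^{\pm1}\in H^\infty$ and
$\mb V^*\mb V=I+O(\|\mb D\|)$. The constant term $\mb V_0$ is lower triangular
with positive diagonal. Therefore
\[
 2\Tr\mb V_0\ge2K+2\log\det\mb V_0=2K+\int\log\det(\mb V^*\mb V),
\]
which gives
\begin{equation}\label{stab}
 \int\|\mb V-I\|^2\le\int\Tr\big(\mb V^*\mb V-I-\log(\mb V^*\mb V)\big)
 \le C\int\|\mb D\|^2 .
\end{equation}
By \eqref{rows} applied to $\mb M-\langle1/\psi\rangle$,
\begin{equation}\label{ML2}
 \frac1K\sum_t\|M_t-1/\psi\|_2^2\le C\ell\eps^3 .
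\end{equation}

\emph{Step 4: the filter and its loss.}
Put $w=K^{-1}\sum_t|M_tq|^2$. By \eqref{rows} and the resolvent identity,
\begin{equation}\label{w}
 w=\alpha^2u\,\mb e^*\mb Q^{-1}\mb e
 =w^0-\alpha^2up^{-2}\,\mb e^*\mb D\mb e+O(|\mb D\mb e|^2).
\end{equation}
By \eqref{D}, $|w-\alpha^2|\le C\eps^3\rho^{-2}$ on $E$. On $E'$ we have
$w^0\le\alpha^2-c(\rho-\eps)$, and so
\[
 w-\alpha^2\le-c(\rho-\eps)+C\eps^{3/2}\rho^{-1/2}\le C\eps^3\rho^{-2}.
\]
The last inequality holds because the middle expression is negative unless
$\rho=O(\eps)$.

Let $\psi_1$ be the real outer rational function with $\psi_1(0)>0$ and
\[
 |\psi_1|^2=1+C_3\,\eps^3/(\tau^2+\eps^2).
\]
Its degree is bounded. For a sufficiently large constant $C_3$, the function
$w'=w/|\psi_1|^2$ satisfies
\[
 w'\le\alpha^2\ \text{ everywhere},\qquad
 \alpha^2-w'\le C\eps^3\rho^{-2}\ \text{ on }E .
\]
The scalar form of \eqref{stab} gives
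$\|1/\psi_1-1\|_2^2\le C\int\eps^6\rho^{-4}\le C\eps^3$.

Apply first the time-invariant filter $q^\top/\psi_1$ and then the periodic
filter of Step 3. The resulting filter has $h_t=M_tq/\psi_1$. By \eqref{degQ}
its order is at most $b_j\ell^2+C\ell$. Since $h^\top F\ov h\le|h|^2\Tr F$,
formulas \eqref{pyth} and \eqref{ML2} give
\begin{equation}\label{final}
 \mc L^{\rm av}\le\int\phi\,(\alpha^2-w')+\frac1K\sum_t\int p|h_t-h^0|^2
 \le C\eps^3\int\rho^{-1}+C\ell\eps^3\le C\ell\eps^3 .
\end{equation}
Take $\ell=\sqrt{n/b_j}-C_4$, with a constant $C_4$ so large that the order is
at most $n$. This proves the upper bound in Theorem~\ref{periodic}. Its case
$K=1$ is the first upper bound in Theorem~\ref{varying}.

\emph{Step 5: a long period.}
Carry out the construction twice with $K=1$, so that every group is a single
edge. In the $l$th copy, $l=1,2$, use at every edge the function $S_l$ from the
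case $k=2$ of Lemma~\ref{newman}. Each copy has order at most
$b_0\ell^2+C\ell$, and it satisfies \eqref{ML2} and the first bound in
\eqref{D}. The mean of the two errors $\mb D$ satisfies the second bound in
\eqref{D}.

By \eqref{w}, Step 4 therefore applies to the mean of the two functions $w$,
with a common factor $\psi_1$. We obtain rational $h^{(1)},h^{(2)}\in H^\infty$
with
\[
 \sup_{F\in\mc D}\tfrac12\big(\Delta(h^{(1)};F)+\Delta(h^{(2)};F)\big)
 \le\Delta^0+C\ell\eps^3 .
\]

Run these two filters alternately on time intervals of length $K'$, in the same
state space, and reset the state to zero at each switch. At step
$k=0,\ldots,K'-1$ of an interval, $h_t$ is the Taylor polynomial of degree $k$
of $h^{(1)}$ or $h^{(2)}$. These polynomials converge uniformly on the circle.
As $K'\to\infty$, the averaged error therefore tends to the mean above,
uniformly in $F\in\mc D$. For large $K'$ we get $\mc L^{\rm av}\le C\ell\eps^3$.
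The choice $\ell=\sqrt{n/b_0}-C_4$ proves the second upper bound in
Theorem~\ref{varying}. \hfill$\square$

\end{document}
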